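# How often can a Turing submachine consult its own halting probability? A sharp threshold for languages with power-law tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abrahão built a time-bounded machine, or Turing submachine, whose programs can use lower approximations to its own halting probability. Each such program performs one search, bounded in advance. We determine how many unbounded, adaptive searches can be allowed, where a search enumerates the submachine until the halting probability reaches a given rational. Consider a decidable self-delimiting universal language in which sizes add under application, up to a constant, and in which the programs of at least $n$ bits have total weight $\Theta(n^{-\alpha})$, with $\alpha>0$ rational. Put
$$\theta(n)=n^{\alpha/2}/(\log n)^{(1+\alpha)/2}.$$
We prove that every procedure that makes $O(\theta(n))$ searches on inputs of size $n$, and is otherwise total, runs on some extension of any given submachine, enumerated by size and time. Conversely, for every computable nondecreasing unbounded $g$, we construct a procedure with at most $g(n)\theta(n)$ searches that runs on no submachine: every computably enumerated set of halting programs that runs it is Turing complete. For the Lisp-like syntax of binary trees, the threshold is $n^{1/4}/(\log n)^{3/4}$.

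**Keywords:** Algorithmic information; Subrecursion; Halting probability; Busy Beaver function; Self-reference; Time-bounded Turing machines

## 1. Introduction

Recall from [1, 2] that a **Turing submachine** is obtained by stopping a universal machine at a computable time bound. The programs that finish in time will be called its **subprograms**. They define a halting probability and a Busy Beaver Plus function, whose value at $N$ is one more than the largest output of a subprogram of size at most $N$.

Abrahão [1] shows that every submachine has an extension that can imitate Chaitin's search [5, 6]. Given a rational $\rho$, a subprogram adds up weights of subprograms until the sum reaches $\rho$, and then outputs more than all of them. The search is granted the time it needs provided that the subprograms *shorter than the caller* already have weight at least $\rho$. This restriction permits a construction by induction on size. The article ends by asking how far the analogy with a universal machine and its number $\Omega$ can be carried.

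On a universal machine the search has no such restriction. It succeeds for every $\rho<\Omega$, and a program may repeat it, choosing each rational from the previous answers. Asking the same of a submachine is circular, since a program that halts raises the halting probability and may thereby end the searches of other programs of any size.

We show that this circularity is compatible with decidability up to a definite number of searches. In the languages of Section 2, a submachine can afford $O(\theta(n))$ searches on inputs of size $n$ (Theorem 5.2). Multiplying $\theta$ by any computable nondecreasing unbounded function allows a procedure to force Turing completeness (Theorem 6.2). We also show that a single search can already be impossible if the weight of the language is uncomputable, or if subprograms are enumerated by size alone (Proposition 7.1).

The closest earlier result we know is Theorem 10.2 of [1], described above. Quantitative work on computing from $\Omega$, such as [10] and the results surveyed in [3], counts the digits read from a fixed number. We have found no earlier bound on the number of searches when the callers help to determine the number being searched.

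Several ingredients are borrowed. Comparing the weight that halts late with the remaining distance to $\Omega$ is Chaitin's argument [5]. Raising a halting probability on purpose, through the recursion theorem, is a technique used by Kučera and Slaman [8]. Programs that inspect their own running time go back to Blum [4]. Our test for the end of a chain reaction is a form of the stopping condition in Granovetter's threshold model [7].

We first fix the language and define the search as a subroutine. We then build the submachine for the positive result and the procedure for the negative one.

## 2. Language $L$

Let $U$ be a machine with programs in $L\subseteq\{0,1\}^*$ and outputs in $\mathbb N$. The **weight** of $A\subseteq L$ is $\mu(A)=\sum_{p\in A}2^{-|p|}$. Put
$$r(n)=\mu\{p\in L:|p|\ge n\}.$$

### 2.1. Definition

Unless stated otherwise, we assume three conditions.

**(L1)** $L$ is decidable and prefix-free.

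**(L2)** There are a computable injection $(P,w)\mapsto P\circ w$ from $L\times L$ to $L$ and an integer $C$ such that
$$|P|+|w|\le|P\circ w|\le|P|+|w|+C.$$
The maps $w\mapsto U(P\circ w)$ form an acceptable numbering of the partial computable functions on $L$. In particular, the padding lemma and the recursion theorem hold for them [9].

**(L3)** There are positive rationals $\alpha,c_1,c_2$ with
$$c_1n^{-\alpha}\le r(n)\le c_2n^{-\alpha}\qquad(n\ge1).$$

The lower bound in (L2) and the upper bound in (L3) are additions to the assumptions of [1]. The lower bound in (L3), with $\alpha=\epsilon$, follows by counting from the assumption there that every $N$ has a program of size at most $\log N+(1+\epsilon)\log\log N+O(1)$.

Fix an integer $\lambda\ge2$ with $c_2\lambda^{-\alpha}\le c_1/2$. Then (L3) gives
$$\mu\{p\in L:m\le|p|<\lambda m\}\ge\tfrac12c_1m^{-\alpha}.\tag{1}$$

### 2.2. Example

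Let $L$ be the set of binary trees in prefix notation: $0\in L$, and $1Pw\in L$ whenever $P,w\in L$. Put $P\circ w=1Pw$. Let $U(0)=0$ and $U(1Pw)=\varphi_P(w)$, for an acceptable numbering $\varphi$ indexed by $L$. Then $r(n)$ is the probability that a simple random walk needs at least $n$ steps to reach $-1$. So (L1)–(L3) hold with $\alpha=1/2$.

## 3. Definitions and notation

a) Logarithms are binary, and $\theta(n)=n^{\alpha/2}(\log n)^{-(1+\alpha)/2}$ for $n\ge2$.

b) $T(p)\in\{1,2,\dots,\infty\}$ is the running time of $U$ on $p$.

c) We identify the **submachine** given by a total computable $t:L\to\mathbb N$ with its decidable set of subprograms, $\mathrm{Dom}(t)=\{p:T(p)\le t(p)\}$.

d) A **staging** is a computable sequence $D_0\subseteq D_1\subseteq\cdots$ of explicitly listed finite sets of halting programs. We write
$$D=\bigcup_sD_s,\qquad\Omega_s=\mu(D_s),\qquad\Omega_D=\mu(D).$$

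e) The **standard staging** of a submachine $D$ is Chaitin's enumeration by size and time:
$$D_s=\{p\in D:|p|\le s,\ T(p)\le s\}.$$

f) The **Busy Beaver Plus value of stage $s$** is $BB^+_s=1+\max\{U(p):p\in D_s\}$, with $\max\emptyset=0$. A program whose output is at least $BB_s^+$ is not in $D_s$.

## 4. Subroutine $\pi$

Given a staging and a rational $\rho$, the **call** $\pi(\rho)$ returns the least $s$ with $\Omega_s\ge\rho$. If there is no such $s$, the call hangs forever.

For example, suppose that $D$ is infinite and $\rho<\Omega_D\le\rho+2^{-N}$. Then $D_{\pi(\rho)}$ contains every member of $D$ of size at most $N$. Thus one call turns $N$ digits of $\Omega_D$ into the Busy Beaver Plus value at $N$, as in [5].

A **procedure** $\Phi$ is an algorithm with input $w\in L$ that may make calls and may look up $D_s$ for any $s$ it has computed. It has **budget** $q$ if, for every staging and every $w$, it makes at most $q(|w|)$ calls and either halts or hangs in a call. So calls are its only source of divergence.

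A staging **runs** $\Phi$ if there is a program $P$ such that
$$P\circ w\in D\quad\text{and}\quad U(P\circ w)=\Phi(w)$$
whenever $\Phi(w)$ halts with respect to that same staging.

The procedure must be given before the submachine, since no submachine computes all total computable functions. A computable list of procedures $\Phi_e$ with a common budget $O(\theta)$ can still be treated at once, by putting $\Phi(e\circ v)=\Phi_e(v)$.

## 5. A submachine for $O(\theta(n))$ calls

Fix a procedure $\Phi$ with budget $q=O(\theta)$ and a submachine $B=\mathrm{Dom}(t_0)$. After enlarging $q$, we may assume that it is computable, integer-valued and at least $1$. Write $q_w=q(|w|)$.

**Lemma 5.1.** *We have $\sum_{|w|>N}2^{-|w|}q_w=O(N^{-\alpha/2})$. Moreover, there is a constant $K$ such that, for $0<\eta\le1$ and $k\ge4$,*
$$\sum_{w\in L}\min\{\eta2^{-|w|},2^{-k}\}\,q_w^2\le K\sqrt\eta\,(\log k)^{-\alpha}.$$

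**Proof.** The programs with size in $[2^i,2^{i+1})$ have weight $O(2^{-\alpha i})$, and for them $q_w^2=O(2^{\alpha i}i^{-1-\alpha})$. Summing over $i$ gives the first claim, as well as
$$\sum_{|w|\ge m}2^{-|w|}q_w^2=O((\log m)^{-\alpha}).$$
This handles the terms with $|w|\ge k/2$. For the other terms, the minimum is at most the geometric mean, which is at most $\sqrt\eta\,2^{-k/4}2^{-|w|}$. Their sum is therefore $O(\sqrt\eta\,2^{-k/4})$. ∎

We will extend $B$ by means of two programs. The first, $P$, executes $\Phi$. The second, $R$, supplies spare programs that halt when a supervising algorithm tells them to. For any pair $R,P$, put
$$D=B\cup\{\text{halting programs of the form }P\circ w\text{ or }R\circ w\},$$
and define $D_s$ by the formula in 3(e). These finite sets are computable from $R,P,s$, whatever $R$ and $P$ do.

### 5.1. Scales and bundles

The following parameters are computed from $R$ alone. Put $\gamma=2^{-|R|-C}$ and
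$$k_{j+1}=\left\lfloor(\gamma c_12^{k_j})^{1/\alpha}\right\rfloor,\qquad\delta_j=2^{-k_j}.$$
The recursion is exponential, so we can effectively choose $k_0\ge4$ such that, for all $j\ge0$,
$$k_{j+1}\ge k_j+4,\qquad r(k_{j+1})\le r(k_j)/2,\qquad\log k_{j+1}\ge k_j/(2\alpha).$$
It follows that
$$\gamma\,r(k_{j+1})\ge\delta_j,\qquad(\log k_{j+2})^{-\alpha}\le\frac{(4\alpha)^\alpha}{\gamma c_1}\,\delta_j.\tag{2}$$

For $j\ge1$, consider the programs $R\circ w$ with $k_j\le|w|<k_{j+1}$. Each weighs at most $\delta_j$, and together they weigh at least $\gamma r(k_j)/2\ge\delta_{j-1}/2$. From them, form greedily
$$\beta_j=\delta_{j-1}/(16\delta_j)$$
disjoint **bundles of phase $j$**, each of weight between $\delta_j$ and $2\delta_j$. The bundles of all phases after $j$ weigh at most $\delta_j/4$ in total.

Write $m_w=2^{-|P\circ w|}$, so that $m_w\le2^{-|P|}2^{-|w|}$. By Lemma 5.1 and (2), we can compute $f(R)>|R|$ such that $|P|\ge f(R)$ implies
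$$\sum_wm_wq_w\le2^{-8}\delta_0,\qquad\sum_w\min\{m_w,\delta_{j+2}\}\,q_w^2\le2^{-14}\delta_j\quad(j\ge0).\tag{3}$$
We can also compute integers $N_j$ with
$$\sum_{|w|>N_j}2^{-|w|}q_w\le2^{-9}\delta_j.\tag{4}$$

### 5.2. The supervisor

At stage $s$, an input $w$ is **finished** if $\Phi(w)$ halts and all its calls $\pi(\rho)$ have $\rho\le\Omega_s$. Otherwise $w$ is **blocked at** $\rho$, where $\pi(\rho)$ is its first call with $\rho>\Omega_s$. This status is computable, because $\Phi$ can diverge only inside a call.

The supervisor works in phases $j=1,2,\dots$, each made of rounds. In a round of phase $j$, it finds the first stage $s$, later than those of all previous rounds, such that $D_s$ contains:

1. all bundles released so far;
2. all members of $B$ of size at most $N_j$;
3. $P\circ w$ for every $w$ with $|w|\le N_j$ that is finished at $s$.

Let $S$ be the set of $w$ with $|w|\le N_j$ that, at this stage, are blocked at some $\rho\le\Omega_s+\delta_j$. The supervisor tests whether
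$$\sum_{w\in S}\min\{m_w,\delta_j\}\le\delta_j/8\tag{I}$$
and
$$\sum_{w\in S}\min\{m_w,\delta_{j+1}\}\,q_w\le2^{-9}\delta_j.\tag{II}$$
If both hold, the phase ends. Otherwise the round **fails**, and the supervisor **releases** an unused bundle of phase $j$. If none is left, it stops.

### 5.3. Programs $P$ and $R$

We require $|P|\ge f(R)$ and the following behavior.

- On input $w$, program $P$ executes $\Phi(w)$ and returns its result. However, if a call returns a stage $s$ with $P\circ w\in D_s$, it loops forever.
- On input $w$, program $R$ waits until the supervisor releases a bundle containing $R\circ w$, say in a round at stage $s$. It then halts, unless $R\circ w\in D_s$, in which case it loops forever.

The recursion theorem and padding give a computable map $R\mapsto P(R)$ meeting the size condition and the first requirement. A second application of the recursion theorem gives $R$. Fix this pair.

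Neither looping clause is ever used, since it would make a member of $D_s$ diverge. We obtain two facts.

**(F1)** $P\circ w\in D$ exactly when $\Phi(w)$ halts, and then the outputs agree. If $\Phi(w)$ makes a call $\pi(\rho)$ and $P\circ w\in D_s$, that call returns a stage before $s$. Hence $\rho\le\Omega_{s-1}$.

**(F2)** $R\circ w\in D$ exactly when it belongs to a released bundle. A bundle released in a round at stage $s$ is contained in $D\setminus D_s$.

In particular, every round finds its stage, because conditions 1–3 concern only finitely many members of $D$.

**Theorem 5.2.** *Assume (L1)–(L3). Let $\Phi$ have budget $O(\theta)$, and let $t_0$ be a total computable time bound. There is a total computable $t\ge t_0$ such that the submachine $\mathrm{Dom}(t)$, with its standard staging, runs $\Phi$.*

**Idea of the proof.** Test (I) says that too little weight is waiting just above $\Omega_s$ to sustain a chain reaction. This certifies an upper bound on $\Omega_D$. Test (II) limits how often (I) can fail in the next phase. A failed round costs every member of $S$ one call, so the failures of (II) are limited by the second moment in (3).

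**Proof.**

a) *If phase $j$ ends at stage $s_j$, then $\Omega_D\le\Omega_{s_j}+\delta_j/2$.*

Let $S_j$ be the set $S$ of the last round. By (I), none of its members has $m_w\ge\delta_j$. Hence $\sum_{w\in S_j}m_w\le\delta_j/8$.

We prove $\Omega_s\le\Omega_{s_j}+\delta_j/2$ by induction on $s\ge s_j$. Suppose it holds for $s-1$, and consider $D_s\setminus D_{s_j}$.

- Its members of size greater than $N_j$ weigh at most $2^{-9}\delta_j$, by (4). These include all its members that lie in $B$, and those of the form $P\circ w$ with $|w|>N_j$.
- If it contains $P\circ w$ with $|w|\le N_j$, then $w$ was blocked at some $\rho$ at stage $s_j$. By (F1), $\rho\le\Omega_{s-1}\le\Omega_{s_j}+\delta_j/2$, so $w\in S_j$. These programs weigh at most $\delta_j/8$.
- Its remaining members lie in bundles of later phases, and weigh at most $\delta_j/4$.

The total is less than $\delta_j/2$, which completes the induction.

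b) *Every phase ends.*

Let $j\ge0$, and suppose that phases $1,\dots,j$ have ended. Put $A_0=L$, and $A_j=S_j\cup\{w:|w|>N_j\}$ for $j\ge1$.

Every set $S$ of phase $j+1$ is contained in $A_j$. Indeed, at stage $s_j$ an input outside $A_j$ is either finished or blocked at some $\rho>\Omega_{s_j}+\delta_j$. By a), such a $\rho$ exceeds $\Omega_s+\delta_{j+1}$ for every $s$.

Moreover,
$$\sum_{w\in A_j}\min\{m_w,\delta_{j+1}\}\,q_w\le2^{-8}\delta_j.\tag{5}$$
For $j=0$ this follows from (3). For $j\ge1$ it follows from (II) and (4).

Suppose that phase $j+1$ does not end. Then it has $\beta_{j+1}+1$ failed rounds. By (F2), $\Omega_s$ rises by at least $\delta_{j+1}$ between consecutive rounds, which answers the call at which each member of $S$ was blocked. So each $w$ belongs to $S$ in at most $q_w$ of these rounds.

Let $n_{\rm I}$ and $n_{\rm II}$ count the rounds violating (I) and (II). Summing the violated inequalities and using (5) and (3), respectively, gives
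$$n_{\rm I}\,\delta_{j+1}/8\le2^{-8}\delta_j,\qquad n_{\rm II}\,2^{-9}\delta_{j+1}\le2^{-14}\delta_j.$$
Thus $n_{\rm I}+n_{\rm II}\le\delta_j/(16\delta_{j+1})=\beta_{j+1}$, a contradiction.

c) *$D$ is a submachine.*

Given $p$, choose $j\ge1$ with $\delta_j<2^{-|p|}$, and run the supervisor to the end of phase $j$. By a), $p\in D$ if and only if $p\in D_{s_j}$. So $D$ is decidable.

Put $t(p)=\max\{t_0(p),T(p)\}$ for $p\in D$, and $t(p)=t_0(p)$ otherwise. Since $B\subseteq D$, we have $\mathrm{Dom}(t)=D$. Its standard staging runs $\Phi$ by (F1). ∎

## 6. Procedure $\Phi_g$

We now build a procedure that keeps enough weight waiting just above $\Omega_s$, at all small scales simultaneously. A **$2^{-k}$-cell** is an interval $[i2^{-k},(i+1)2^{-k})$ with $i\in\mathbb N$.

**Lemma 6.1.** *There is an integer $c_3$ such that, for every staging and every $k\ge1$, the sequence $(\Omega_s)$ visits at most $V(k)=c_32^kk^{-\alpha}$ of the $2^{-k}$-cells.*

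**Proof.** At most $2^{k/2}$ programs have size less than $k/2$. Hence
$$M:=\sum_{p\in L}\min\{2^{-|p|},2^{-k}\}\le r(\lceil k/2\rceil)+2^{-k/2}=O(k^{-\alpha}).$$
Between its first visits to the $i$-th and the $(i+2)$-th visited cell, $\Omega_s$ rises by more than $2^{-k}$. The programs entering in that period contribute at least $2^{-k}$ to $M$. Taking $i=1,3,5,\dots$ shows that at most $2^{k+1}M+2$ cells are visited. ∎

### 6.1. Teams and marks

Let $g:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. Decreasing $g$ only strengthens the result, so assume $g(n)\le\log n$ for $n\ge2$. For large $n$, compute:

- a power of two $Q$ with $g(n)\theta(n)/16\le Q\le g(n)\theta(n)/4$;
- $d=2^{-a}$, where $a$ is the largest integer with $V(a)\le Q$;
- $h=2^{-b}$, where $b=\lceil n^{2/3}\rceil$.

Then $Q=n^{\alpha/2+o(1)}$ and $1/d=\Theta(Q(\log n)^\alpha)$. Therefore
$$Q/d=\Theta\!\left(g(n)^2n^\alpha/\log n\right).\tag{6}$$
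Also $d=n^{-\alpha/2+o(1)}$, whereas $hV(b)=O(n^{-2\alpha/3})$.

Fix $n_0$, larger than the size of the shortest program, such that from $n_0$ on the function $g\theta$ is nondecreasing, $G=d/(Qh)$ is a positive integer, and
$$hV(b)\le d/2.\tag{7}$$

Let $L_n$ be the number of programs of size $n$. For $e\in L$ and $n\ge n_0$, the **team** $(e,n)$ consists of the $L_n$ inputs $e\circ v$ with $|v|=n$. Put $u=\lfloor L_n/(2G)\rfloor$.

If $u\ge1$, the **marks** of the team are the points $ih/u$ with $i\in\mathbb N$. Mark number $i$ belongs to the **post**
$$\bigl(i\bmod u,\ \lfloor i/(uQ)\rfloor\bmod G\bigr).$$
There are $Gu\le L_n/2$ posts. In each $d$-cell, a post has exactly $Q$ marks, which form a progression of difference $h$. Any $u$ consecutive marks belong to distinct posts. If $u=0$, there are no marks or posts.

### 6.2. The schedule

Fix a team and a staging. An **epoch** is a maximal interval of stages during which $\Omega_s$ stays in one $d$-cell. By Lemma 6.1 there are at most $Q$ epochs. We define the following by recursion on stages.

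At the first stage of each epoch, the posts are assigned in order to the first $Gu$ fit members of the team. Fitness is defined below, and initially all members are fit.

The **target** of a member at stage $s$ is the least number above $\Omega_s$ that is either a multiple of $d$ or a mark of its current post, if it has one. The member **wakes** at stage $s+1$ if $\Omega_{s+1}$ is at least this target. Its target changes only when it wakes.

All members wake when a new epoch begins. Every other waking is **inner**. An inner waking is a **repeat** if the member has already had an inner waking in the same epoch. A member is **fit** as long as it has had fewer than $Q$ repeats.

The schedule up to stage $s$ is computable from $\Omega_0,\dots,\Omega_s$. We check below that there are always enough fit members.

On an input belonging to no team, $\Phi_g$ outputs $0$. On a member $w$ of team $(e,n)$, it sets $s=0$ and repeats:

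1. if $T(e)\le s$, output $BB^+_s$ and halt;
2. otherwise compute the target $y$ of $w$ at stage $s$, and set $s=\pi(y)$.

The successive values of $s$ after $0$ are the stages at which $w$ wakes.

**Theorem 6.2.** *Assume (L1)–(L3), and let $g$ be computable, nondecreasing and unbounded. Then $\Phi_g$ has budget $g\theta$, with no calls on inputs of size below $n_0$. For every staging that runs $\Phi_g$, there is a computable function $\kappa$ such that*
$$\Omega_D-\Omega_{T(e)}>2^{-\kappa(e)}\quad\text{for every halting program }e.\tag{8}$$
*Consequently both $\Omega_D$ and $D$ compute the halting problem. In particular, no submachine runs $\Phi_g$, under any staging.*

**Idea of the proof.** About $Q$ calls keep a team in the current $d$-cell, and about $Q$ more let each member watch $Q$ marks there. This produces the square in (6). Summed over the sizes $k\le n\le k^{3/2}$, the weight waiting within distance $\delta\approx2^{-k}$ is of order $g(k)^2\delta$. Once $e$ has halted, a member halts as soon as it wakes. So the remaining distance to $\Omega_D$ cannot be too small.

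**Proof.**

a) *There are always enough fit members.*

We argue by induction on epochs. Consider a repeat at stage $s+1$, with target $y$. The member has already passed a mark of its post in the current $d$-cell, and $y$ is the next such mark. Hence $y-h\le\Omega_s<y$. So $y$ lies in a visited $h$-cell or in the cell following one.

Each $h$-cell has $u$ marks, and each mark is the target of at most one inner waking in the team. By Lemma 6.1, the team has at most $2uV(b)$ repeats in total. By (7), the number of unfit members is therefore at most
$$\frac{2uV(b)}Q\le\frac{L_nV(b)}{GQ}=\frac{L_nhV(b)}d\le\frac{L_n}2.$$
At least $L_n/2\ge Gu$ members are fit when the next epoch begins.

b) *The budget is respected.*

A member has at most $Q-1$ wakings that begin an epoch, and at most $Q$ inner wakings that are not repeats. It receives a post only while it has fewer than $Q$ repeats, and it gains at most $Q$ more in that epoch. So it has fewer than $2Q$ repeats.

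Allowing for one last unanswered call, $\Phi_g(w)$ makes at most
$$4Q\le g(n)\theta(n)\le g(|w|)\theta(|w|)$$
calls. All its computations between calls are finite.

c) *Inequality (8) holds.*

Suppose that the staging runs $\Phi_g$ through $P$. Infinitely many inputs belong to no team, so $D$ is infinite. Let $e$ halt, and put
$$\tau=T(e),\qquad\delta=\Omega_D-\Omega_\tau>0.$$
Choose $k\ge0$ with $2^{-k-1}<\delta\le2^{-k}$. We will bound $k$, and may assume $k\ge n_0$.

Let $k\le n\le k^{3/2}$. For team $(e,n)$ we have $b\le k$, so $\delta\le h$. The interval $(\Omega_\tau,\Omega_D)$ thus contains at most $u$ marks, and they belong to distinct posts. Since $u\ge L_nQh/(2d)-1$, their number is at least
$$\frac{\delta u}h-1\ge\frac{\delta L_nQ}{2d}-2.$$
This also holds when $u=0$.

Let $w$ hold one of these posts at stage $\tau$. Its target is less than $\Omega_D$, so it wakes after $\tau$. The run of $\Phi_g(w)$ therefore reaches some $s\ge\tau$ and outputs $BB_s^+$. Hence $P\circ w\in D\setminus D_\tau$.

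These programs are distinct, and each has size at most $n+c$, where $c=|P|+|e|+2C$. Add their weights over all $n$ in the range. Since $\sum_{n\ge k}2\cdot2^{-n}<8\delta$, we get
$$\delta\ge2^{-c}\,\delta\left(\sum_{k\le n\le k^{3/2}}2^{-n}L_n\frac{Q(n)}{2d(n)}-8\right).\tag{9}$$

Applying (1) to the blocks $[\lambda^ik,\lambda^{i+1}k)$ gives
$$\sum_{k\le n\le k^{3/2}}2^{-n}L_n\,n^\alpha\ge\frac{c_1}2\left\lfloor\frac{\log k}{2\log\lambda}\right\rfloor.$$
In this range $g(n)\ge g(k)$ and $\log n\le\frac32\log k$. By (6), the sum in (9) is thus at least $c_4\,g(k)^2$ for all $k\ge k_*$, where the positive rational $c_4$ and the integer $k_*\ge n_0$ do not depend on $e$. So either $k<k_*$ or
$$c_4\,g(k)^2\le2^{|P|+|e|+2C}+8.$$
Let $\kappa(e)$ be the least integer at least $k_*$ that violates this last inequality. Then $\kappa$ is computable and $k<\kappa(e)$. Hence $\delta>2^{-k-1}\ge2^{-\kappa(e)}$.

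d) *$\Omega_D$ and $D$ compute the halting problem.*

Given $e$, use $\Omega_D$ to find $s$ with $\Omega_D-\Omega_s<2^{-\kappa(e)}$. By (8), $e$ halts if and only if $T(e)\le s$. The halting set of $U$ is Turing complete by (L2). Finally, $D$ computes $\Omega_D$, because its members of size at least $n$ weigh at most $c_2n^{-\alpha}$. ∎

## 7. When one call is too many

Theorem 5.2 uses both the upper bound in (L3) and the standard staging. The first cannot simply be dropped, and the second cannot be replaced by the enumeration by size used in [1].

Fix distinct $e_0,e_1\in L$. Match the programs $v$, listed by size, with the dyadic rationals $\rho_v\in(0,1)$, listed by denominator. On input $e_1\circ v$, let $\Psi$ compute $s=\pi(\rho_v)$ and output $s+BB_s^+$. On all other inputs, let it output $0$. This procedure has budget $1$.

**Proposition 7.1.** *Assume (L1) and (L2).*

*(i) If $\mu(L)$ is not computable, no staging of a submachine runs $\Psi$. This is the case whenever $U$ is additively optimal among prefix-free machines.*

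*(ii) If (L3) holds, no submachine runs $\Psi$ with the staging $D_s=\{p\in D:|p|\le s\}$.*

**Proof.** Suppose that a staging of a submachine $D$ runs $\Psi$ through $P$. Then $D$ contains every program $P\circ(e_0\circ v)$, whose size is $|v|+O(1)$.

(i) Some $\Omega_s$ reaches $\rho_v$ if and only if $p=P\circ(e_1\circ v)$ lies in $D$ and $\Omega_{U(p)}\ge\rho_v$. This is decidable, so $\Omega_D$ is computable. Given $\varepsilon>0$, find $s$ with $\Omega_D-\Omega_s<\varepsilon$. The $v$ with $P\circ(e_0\circ v)\in D_s$ form a known finite set, and all other $v$ weigh $O(\varepsilon)$ in total. So $\mu(L)$ is computable, which proves the first claim.

For the second, suppose that $\mu(L)$ is computable. From $m$ we can then compute $N\ge1$ with $r(N)<2^{-m}$. If $U$ is optimal, every integer below $2^N$ has a program of size at most $N+2\log m+O(1)$. At least half of these programs have size at least $N$. So $r(N)$ is at least a constant times $m^{-2}$, a contradiction for large $m$.

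(ii) The programs $P\circ(e_0\circ v)$ show that $\Omega_D-\Omega_s$ is at least a constant times $(s+1)^{-\alpha}$. By (1), exponentially many programs have size at most $n$. So there is $\varepsilon>0$ such that, for all large $n$, some $v$ with $|v|\le n$ satisfies $0<\Omega_D-\rho_v\le2^{-\varepsilon n}$. Then $s=\pi(\rho_v)$ is exponentially large in $n$. The program $P\circ(e_1\circ v)$ has size at most $n+O(1)$, so it belongs to $D_s$. But its output is at least $BB_s^+$, a contradiction. ∎

## 8. Conclusions

For languages satisfying (L1)–(L3), the single restricted search of [1] can be replaced by $O(\theta(n))$ unrestricted adaptive searches, on an extension of any submachine enumerated by size and time. The bound cannot be multiplied by any computable nondecreasing unbounded function, whatever the enumeration. With that many searches, one fixed procedure forces the halting probability to compute the halting problem of $U$. For binary trees, the transition occurs at $n^{1/4}/(\log n)^{3/4}$.

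We have not classified irregular budgets that fall under neither theorem, or languages of computable weight whose tails are not power laws. We also have no useful estimate for the time bound in Theorem 5.2. It would be interesting to know how fast it must grow as the budget approaches $\theta$.
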